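# Plant, Probe, Refute: Process Reward Models Only Need to Fool Efficient Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for steering a language model with a process reward model (PRM) assume that the PRM is statistically close to the true value function. This assumption is hard to measure, and it does not track accuracy on reasoning tasks. We replace it with a computational condition: no efficient test accepts prefixes of good solutions much more often than prefixes favored by the PRM. We show that (1) under this condition, unmodified Sequential Monte Carlo (SMC) is accurate in total variation, at the rate known under statistical assumptions; (2) the same condition, for any distribution of correct answers, guarantees that SMC finds one, with a converse whenever SMC tracks its normalizing constants; and (3) the required strength of the tests obeys a square-root law. At horizon $H$, passing all $q$-query tests guarantees inference cost $\exp(\widetilde O(H/\sqrt q))$ up to polynomial factors, and no algorithm does better in the worst case. The threshold for polynomial-time inference is thus $q=\widetilde\Theta(H^2)$.

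## 1 Introduction

A process reward model scores partial generations, so that an inference algorithm can copy the promising ones and drop the rest. Backtracking and particle filtering provably tolerate an imperfect PRM, provided that it is close to the true value function, either pointwise or on average (Sinclair and Jerrum, 1989; Rohatgi et al., 2025; Golowich et al., 2026a).

The experiments of Golowich et al. (2026a) expose two weaknesses of this theory. The $\chi^2$-divergences in their bounds are very large and hard to estimate. Moreover, on math problems, sharpening the PRM often increases both the divergence and the accuracy. They ask for guarantees under weaker notions of discrepancy, and for a framework that explains accuracy.

The evidence that training or evaluation gives about a PRM is computational: the tests that we could afford found nothing wrong with it. This suggests the following question.

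> *If no efficient test can refute a process reward model, must inference guided by it succeed?*

For generative models in general the answer is no. Under cryptographic assumptions, a generator can fool all efficient discriminators while being far from its target (Chen et al., 2022). We show that for PRMs the answer is yes, and we determine how strong the tests must be.

### 1.1 Setting: Guided Generation with Unrefuted Process Rewards

A base model $\pi_{\rm ref}$ generates sequences in $\mathcal A^H$. A reward $r^\star\ge0$ defines the target $\pi^\star\propto\pi_{\rm ref}\,r^\star$, and we call $x$ *correct* if $r^\star(x)>0$. A PRM $\widehat V\ge 0$ scores prefixes, and it induces distributions $\hat\pi_h\propto\pi_{\rm ref}\widehat V$ on $\mathcal A^h$. Let
$$p_h(x_{1:h}):=\hat\pi_{h-1}(x_{1:h-1})\,\pi_{\rm ref}(x_h\mid x_{1:h-1})$$
be the law of a prefix that is selected by the PRM and then extended by one step.

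A *query* extends a known prefix by one action drawn from $\pi_{\rm ref}$ and returns the score of the result. A *test* receives a prefix, makes queries, and outputs an acceptance probability. Informally, $\widehat V$ **pseudo-covers** a distribution $\mu$ on $\mathcal A^H$ if, for every $h$, no test accepts length-$h$ prefixes of $\mu$ more than $C$ times as often as it accepts samples of $p_h$. We allow additive errors that sum to $\gamma$ over the levels $h$ (Definition 2.1).

### 1.2 Theoretical Contributions: A Computational Theory of Process Rewards

**Contribution I: A computational criterion for success of SMC.**

**Theorem 1.1** (Informal version of Theorem 3.1). *Suppose that $\widehat V$ pseudo-covers $\pi^\star$ against tests running in time $\mathrm{poly}(N,H)$. Then SMC with $N$ particles samples from $\pi^\star$ with total variation error at most $2H\sqrt{C/N}+2\gamma$.*

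Up to a factor of two, this is the bound that Golowich et al. (2026a, Theorem 3.5) prove under statistical coverage. The hypothesis is now computational, while the conclusion remains statistical. Consequently, an error that makes SMC fail cannot be concealed, even by cryptography. An explicit test exposes it at a specific level (Corollary 3.2).

**Contribution II: Beyond sampling.** Suppose that $\widehat V$ pseudo-covers *any* distribution $\mu$ of correct answers. Then SMC finds a correct answer, except with probability $H\sqrt{C/N}+\gamma$. The distribution $\mu$ may consist of a single proof strategy, or of human-written solutions that $\pi_{\rm ref}$ would never produce. We prove a converse (Proposition 3.3), and we show that the criterion accounts for sharpening a PRM raising both its divergence and its accuracy (Example 3.4).

**Contribution III: A square-root law for testing.** Our main quantitative result determines what a test budget of $q$ queries guarantees.

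**Theorem 1.2** (Corollary of Theorems 3.6 and 3.7). *Let $C\ge64$, $\varepsilon\le1/4$ and $q\ge C/\varepsilon$. Consider the instances in which $\widehat V$ pseudo-covers $\pi^\star$ against $q$-query tests, with $\gamma=\varepsilon/4$. Up to factors polynomial in $CH/\varepsilon$, the worst-case number of queries needed to sample within total variation distance $\varepsilon$ is*
$$\exp\left(\widetilde\Theta\left(\sqrt{\frac{CH^2}{\varepsilon q}}\right)\right),$$
*where $\widetilde\Theta$ hides powers of $\log(CH/\varepsilon)$. SMC attains the upper bound. With $\varepsilon$ constant, the same law holds for finding a correct answer.*

Take $C$ and $\varepsilon$ to be constants. If a PRM forces SMC to use $e^\theta$ particles, where $\theta\gg\log H$, then it can be refuted with $\widetilde O(H^2/\theta^2)$ queries. In the worst case, that many are needed.

**Remark 1.3** (Errors can be hidden at a given level). Let $\pi_{\rm ref}$ be uniform on $\{0,1\}^H$, let one hidden string be correct, and let $\widehat V=1$ before the last step. At level $H/2$ the density ratio is $2^{H/2}$, but a $q$-query test sees a nonzero reward with probability at most $q2^{-H/2}$. Our theorems say that such an error must become visible at *some* level. They are therefore not level-by-level statements.

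**Roadmap.** Section 2 gives the definitions and Section 3 states the results. Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 Preliminaries

Throughout, $\mathcal A$ is finite, $H\ge2$, $C\ge1$, and $q\ge1$ is an integer. For a measure $\sigma$ on $\mathcal A^H$, we write $\sigma_h$ for its marginal on $\mathcal A^h$, $|\sigma|$ for its mass, and $\sigma(f)$ for the integral of $f$. We set $0/0=0$.

The empty prefix has score $1$, and $\widehat V=r^\star$ on $\mathcal A^H$. We assume that a zero score is inherited by all extensions, and that $\widehat Z_h:=\mathbb E_{\pi_{\rm ref}}\widehat V(x_{1:h})>0$. Results about finding a correct answer need these two assumptions only below level $H$. Note that $\hat\pi_H=\pi^\star$. The normalized weights
$$w_h(x_{1:h}):=\frac{\widehat V(x_{1:h})}{\widehat V(x_{1:h-1})}\cdot\frac{\widehat Z_{h-1}}{\widehat Z_h}$$
satisfy $\hat\pi_h=w_hp_h$.

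**Tests.** A test receives a prefix $z$ together with the scores of all its initial segments. Each query extends either an initial segment of $z$ or a prefix created by an earlier query. The test outputs a number in $[0,1]$, and $T(z)$ denotes the expected output. Tests are *blind*: they see scores, including terminal rewards, but not actions. Otherwise they may depend arbitrarily on the instance.

**Definition 2.1.** The PRM *$(C,\gamma,q)$-pseudo-covers* $\mu\in\Delta(\mathcal A^H)$ if there are $\gamma_1,\dots,\gamma_H\ge0$ with $\sum_h\gamma_h\le\gamma$ such that
$$\mu_h(T)\le C\,p_h(T)+\gamma_h\tag{1}$$
for every $h\in[H]$ and every test $T$ that makes at most $q$ queries.

Restricting to blind tests only weakens the hypothesis. Our upper bounds use (1) only for explicit polynomial-time tests. The tests in Theorem 3.1 need no information about the instance, and the others use the numbers $\widehat Z_h$ as advice.

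Statistical coverage is a special case. Suppose that $\pi^\star(a\mid z)\le C_{\rm act}\,\pi_{\rm ref}(a\mid z)$ for all $z$ and $a$. Then for any $M\geq1$, (1) holds for $\mu=\pi^\star$ and every $q$, with $C=MC_{\rm act}$ and $\gamma=\sum_{h<H}\pi^\star_h\{\pi^\star_h>M\hat\pi_h\}$.

**Algorithm 1 (Sequential Monte Carlo).** Let $\hat\nu_0$ be the point mass at the empty prefix. For $h=1,\dots,H$:

1. Independently for $i\in[N]$, draw a parent from $\hat\nu_{h-1}$ and extend it by $\pi_{\rm ref}$ to a particle $x_h^i\in\mathcal A^h$.
2. Weight each particle by the ratio of its score to its parent's score.
3. Let $\hat\nu_h$ be the normalized weighted empirical measure, or the unweighted one if all weights vanish.

Output a sample from $\hat\nu_H$.

We write $\nu=\mathbb E\hat\nu_H$ for the output law. SMC *finds a correct answer* if some $x_H^i$ is correct. Let
$$U_h:=\prod_{l\le h}\frac1N\sum_{i=1}^N w_l(x_l^i).$$
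This is the usual SMC estimate of $\widehat Z_h$, divided by $\widehat Z_h$.

## 3 Theoretical Analysis of Pseudo-Coverage

### 3.1 A Computational Criterion for Success of SMC

**Theorem 3.1.** *Suppose that $\widehat V$ $(C,\gamma,4N^2H)$-pseudo-covers $\mu$, and run SMC with $N$ particles.*

*(a) If $\mu$ is supported on correct answers, then SMC fails to find one with probability at most $H\sqrt{C/N}+\gamma$.*

*(b) If $\mu=\pi^\star$, then*
$$D_{\rm TV}(\nu,\pi^\star)\le\tfrac12\mathbb E|U_H-1|\le2H\sqrt{C/N}+2\gamma .$$

The proof plants a sample of $\mu$ among the particles, one level at a time. If planting one more level noticeably changes the behavior of SMC, then SMC itself provides a test that violates (1).

These tests do not depend on the instance, and the proof is linear in (1). So if (1) holds only on average over prompts, the conclusions hold on average over prompts.

**Corollary 3.2** (Every failure has a certificate). *Let $\widehat V$ be arbitrary and let $\alpha>0$. Suppose either that $\mu$ is supported on correct answers and SMC fails with probability at least $\alpha$, or that $\mu=\pi^\star$ and $D_{\rm TV}(\nu,\pi^\star)\ge2\alpha$. Then there are explicit $4N^2H$-query tests $T_1,\dots,T_H$ with*
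$$p_h(T_h)\le\frac{H}{2\alpha N}\ \text{ for every }h,\qquad \mu_h(T_h)\ge\frac{\alpha}{2H}\ \text{ for some }h.$$

The first inequality holds for every PRM. A faulty level can therefore be identified from samples of $\mu$, without sampling from $p_h$ and without knowing any value function or normalizing constant.

### 3.2 Beyond Sampling: A Criterion for Accuracy

Say that a run of SMC is *$R$-stable* if $U_h\ge1/R$ for all $h<H$. This means that the particles never lose nearly all of the mass that the PRM favors.

**Proposition 3.3.** *Let $R\geq1$, and let $\mathcal E$ be the event that SMC is $R$-stable and finds a correct answer.*

*(a) If $\widehat V$ $(C,\gamma,4N^2H)$-pseudo-covers some distribution of correct answers, then $\mathbb P(\mathcal E)\ge1-H\sqrt{C/N}-CH/R-2\gamma$.*

*(b) If $\mathbb P(\mathcal E)\ge1/2$, then some distribution $\mu$ of correct answers satisfies $\mu_h\le2RN\,p_h$ for all $h$.*

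Up to polynomial changes in the parameters, three properties are therefore equivalent: stable success of SMC, pseudo-coverage of some distribution of correct answers, and statistical coverage of some such distribution.

**Example 3.4** (Sharpening). Each step is independently clean, awkward or invalid, with probabilities $\frac14,\frac14,\frac12$. An answer is correct if it has no invalid step. The PRM cannot tell awkward steps from invalid ones. At inverse temperature $\lambda$, it multiplies the score by $s=2^{-\lambda}$ for each of them. For $h<H$,
$$1+D_{\chi^2}(\pi_h^\star\,\|\,\hat\pi_h)=\Big(1+\frac{3s+1/s}{4}\Big)^h,$$
which increases with $\lambda$ for $\lambda\ge1$.

At $\lambda=1$ we have $U_{H-1}\ge(4/5)^{H-1}$ surely, and $p_H(\text{correct})\le(3/5)^{H-1}$. By Lemma B.1, SMC succeeds with probability at most $N(3/4)^{H-1}$. At $\lambda=\log_2H$, the point mass $\mu$ at the all-clean answer satisfies $\mu_h\le4e^3p_h$, so $O(H^2)$ particles suffice. Sharpening moves the PRM away from $\pi^\star$, but makes it cover one family of correct answers.

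### 3.3 How Strong Must the Tests Be?

Much smaller tests already suffice. Passing them forces the PRM to be statistically accurate for most of the target. For a measure $\sigma$ on $\mathcal A^H$, define
$$\chi_h(\sigma):=\sum_{z\in\mathcal A^h}\frac{\sigma_h(z)^2}{p_h(z)}.$$

**Theorem 3.5.** *Suppose that $\widehat V$ $(C,\gamma,q)$-pseudo-covers $\pi^\star$, where $\gamma>0$. Then there is a measure $\sigma\le\pi^\star$ with*
$$|\sigma|\ge1-3\gamma-\frac{2CH^2}{q}\qquad\text{and}\qquad\frac1H\sum_{h=1}^H\chi_h(\sigma)\le2C.$$
*Consequently, for every $N$,*
$$D_{\rm TV}(\nu,\pi^\star)\le H\sqrt{\frac{2C}{N}}+3\gamma+\frac{2CH^2}{q}.$$

This bound is vacuous when $q\le CH^2$. The next theorem covers every test budget.

**Theorem 3.6.** *Suppose that $\widehat V$ $(C,\gamma,q)$-pseudo-covers $\mu$, and let $\varepsilon,\delta\in(0,1)$.*

*(a) Let $\mu=\pi^\star$, $\gamma\le\varepsilon/4$ and $k=H\sqrt{C/(\varepsilon q)}$. There is a measure $\sigma\le\pi^\star$ with $|\sigma|\ge1-3\varepsilon/4$ and $\sigma_h\le Mp_h$ for all $h$, where $M=(CH/\varepsilon)^{O(1+k)}$. SMC with $N\ge16H^2M/\varepsilon^2$ particles satisfies $D_{\rm TV}(\nu,\pi^\star)\le\varepsilon$.*

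*(b) Let $\mu$ be supported on correct answers, $\gamma\le1/8$ and $k=H\sqrt{C/q}$. SMC with $N\ge\delta^{-2}(CH)^{O((1+k)\log(2C))}$ particles finds a correct answer with probability at least $1-\delta$.*

The proof gives each prefix a *price*, which is the truncated size of a short branching process grown from it. Pseudo-coverage bounds the total price along a typical solution. Such a solution splits into few cheap segments, and the coverage ratio grows by at most a polynomial factor along each segment.

### 3.4 Limits of Bounded Tests

An *algorithm* starts from the empty prefix, makes adaptive queries as a test does, and outputs a sequence that it has generated. This allows arbitrary backtracking and lookahead.

**Theorem 3.7.** *There is a constant $c>0$ such that the following holds. Let $C\ge64$, $0<\varepsilon\le1/4$, $\gamma\in(0,1)$ and $q\ge C/\varepsilon$, and put*
$$\theta=\frac{c\,H\sqrt{C/(\varepsilon q)}}{\log(Hq/\gamma)}.$$
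*There is an instance in which $\widehat V$ $(C,\gamma,q)$-pseudo-covers $\pi^\star$, but every algorithm with total variation error at most $\varepsilon$ needs at least $\varepsilon e^\theta/2$ queries.*

*For $\varepsilon=1/4$, there is also an instance with binary rewards and the same pseudo-coverage on which every $Q$-query algorithm finds a correct answer with probability at most $2Qe^{-\theta}$.*

Appendix E.4 extends the theorem to tests and algorithms that can read and choose actions, on average over a random naming of the actions.

## 4 Discussion

We have shown that a PRM supports polynomial-time inference once it survives tests with about $CH^2$ queries, and that no substantially smaller budget gives this guarantee. Several questions remain.

- The exponents in Theorems 3.6 and 3.7 differ by logarithmic factors. The lower bound also uses sampling access or a large action space. Does it hold for binary tokens with explicit probabilities?
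- The tests of optimal size use the normalizing constants as advice. Can tests without advice match them?
- Our results are theoretical. It remains to measure how well the tests of Corollary 3.2 predict the performance of real PRMs, and whether they are useful as a training signal.

## References

- C. Andrieu, A. Doucet, R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B*, 2010.
- S. Chen, J. Li, Y. Li, R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. *ICLR*, 2022.
- M. Cusumano-Towner, V. Mansinghka. AIDE: An algorithm for measuring the accuracy of probabilistic inference algorithms. *NeurIPS*, 2017.
- N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. Foster, A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026a.
- N. Golowich, A. Moitra, D. Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437, 2026b.
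- B. Green, T. Tao. The primes contain arbitrarily long arithmetic progressions. *Ann. of Math.*, 2008.
- R. Grosse, Z. Ghahramani, R. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543, 2015.
- R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 1995.
- O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.
- D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, D. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
- A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inf. Comput.*, 1989.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.
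- A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.
- S. Zhao, R. Brekelmans, A. Makhzani, R. Grosse. Probabilistic inference in language models via twisted sequential Monte Carlo. arXiv:2404.17546, 2024.
- Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## Appendix A: Comparison with Prior Work

**Sampling with imperfect values.** Sinclair and Jerrum (1989) assume pointwise multiplicative accuracy. Rohatgi et al. (2025) and Golowich et al. (2026a) allow average-case errors. Zhu and Lu (2026) assume a uniform bound on the Bellman error, which is a different kind of condition. All of these hypotheses are statistical. Lemma B.1 below is the one-step estimate of Golowich et al. (2026a), and Lemma B.2 applies their martingale to a part of the target.

**Lower bounds.** Golowich et al. (2026b) prove that sampling with constant-factor accurate values needs nearly $H^2$ queries. The walls in Appendix E are a version of this quadratic barrier under sampling access. We use them to conceal an exponentially large error from the tests.

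**Computational density.** Inequality (1) is the pseudodensity condition associated with the dense model theorem (Green and Tao, 2008; Reingold et al., 2008). Coverage relative to a function class plays a similar role in offline reinforcement learning (Xie et al., 2021). Applied at each level, the dense model theorem gives $H$ unrelated distributions, each only indistinguishable from the corresponding $\pi_h^\star$. Theorem 3.5 gives a single measure on whole sequences that is statistically close to $\pi^\star$.

**Planting.** Conditional SMC is due to Andrieu et al. (2010). Bidirectional Monte Carlo and its relatives use exact target samples to assess an inference algorithm (Grosse et al., 2015; Cusumano-Towner and Mansinghka, 2017; Zhao et al., 2024). They detect that inference has failed. Theorem 3.1 combines planting with a hybrid argument (Yao, 1982) to attribute the failure to a large coverage violation at one level. Lemma B.3 is the standard spine decomposition (Lyons et al., 1995).

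## Appendix B: Technical Tools

Let $\hat p_h$ be the conditional law of $x_h^i$ given the earlier levels, that is, $\hat\nu_{h-1}$ extended by $\pi_{\rm ref}$. For $f:\mathcal A^h\to\mathbb R$, define
$$\xi_h(f):=U_{h-1}\Big(\frac1N\sum_if(x_h^i)-\hat p_h(f)\Big).$$

**Lemma B.1.** *We have $\mathbb E[U_{h-1}\hat p_h(f)]=p_h(f)$ and $\mathbb E[U_h\hat\nu_h(f)]=\hat\pi_h(f)$. Moreover, $\mathbb E\xi_h(f)=0$ and $\mathbb E|\xi_h(f)|\le\sqrt{p_h(f^2)/N}$.*

**Proof.** The first two identities follow by induction from
$$U_h\hat\nu_h(f)=U_{h-1}\cdot\frac1N\sum_i(w_hf)(x_h^i).\tag{2}$$
Given the earlier levels, $\xi_h(f)$ has mean zero and mean absolute value at most $U_{h-1}\sqrt{\hat p_h(f^2)/N}$. By Cauchy–Schwarz, the expectation of this bound is at most $\sqrt{\mathbb EU_{h-1}\cdot\mathbb E[U_{h-1}\hat p_h(f^2)]/N}$. ∎

**Lemma B.2.** *Let $0\ne\sigma\le\hat\pi_H$, and put $e(\sigma):=\sum_h\sqrt{\chi_h(\sigma)/N}$. The probability that no final particle lies in the support of $\sigma$ is at most $e(\sigma)/|\sigma|$. Moreover,*
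$$D_{\rm TV}(\nu,\hat\pi_H)\le1-|\sigma|+e(\sigma).$$

**Proof.** Put $X_h=U_h\hat\nu_h(\sigma_h/\hat\pi_h)$, so that $X_0=|\sigma|$. Since $\hat p_h(\sigma_h/p_h)=\hat\nu_{h-1}(\sigma_{h-1}/\hat\pi_{h-1})$, equation (2) gives $X_h-X_{h-1}=\xi_h(\sigma_h/p_h)$. Hence $\mathbb E\big|X_H-|\sigma|\big|\le e(\sigma)$. If no final particle lies in the support of $\sigma$, then $X_H=0$. The first claim follows by Markov's inequality.

For the second claim, fix $E\subseteq\mathcal A^H$ and define $X_H$ from the restriction of $\sigma$ to $E$. Restriction does not increase $e(\sigma)$. We have $X_H\le U_H\hat\nu_H(E)$ and $\mathbb EU_H=1$, so Cauchy–Schwarz gives
$$\nu(E)\ge\big(\mathbb E\sqrt{X_H}\big)^2=\sigma(E)-\mathrm{Var}\sqrt{X_H}\ge\sigma(E)-\mathbb E|X_H-\sigma(E)|\ge\sigma(E)-e(\sigma).$$
Here we used $(\sqrt a-\sqrt b)^2\le|a-b|$. Finally, $\hat\pi_H(E)-\sigma(E)\le1-|\sigma|$. ∎

**Probes.** Add a formal level $H+1$ consisting of copies of the complete sequences, and set $p_{H+1}:=\hat\pi_H$. Write $p(z)$ for $p_h(z)$ when $z$ is at level $h$.

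A *probe* from $u$ is a random labeled tree whose root has label $u$. Independently, each node with a label $z$ at a level $h\le H$ has $\mathrm{Poisson}(w_h(z))$ children. If $h<H$, each child's label extends $z$ by an independent draw from $\pi_{\rm ref}$. If $h=H$, the children are *terminals*, labeled by the copy of $z$.

Each non-root node costs at most one query. When $p(z)>0$, the numbers of children with the various labels $z'$ are independent Poisson variables with means $p(z')/p(z)$. In particular, if $u\sim p_h$, then each generation up to level $H+1$ has expected size one.

For $z$ extending $u$, the *spine tree* from $u$ to $z$ is the path from $u$ to $z$, with an independent probe grown from each of its vertices.

**Lemma B.3.** *Let $p(u)>0$ and let $z$ extend $u$. Let $\mathcal T$ be a probe from $u$, and let $n(z)$ count its nodes with label $z$. For every nonnegative function $F$ of unordered labeled trees,*
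$$\mathbb E[n(z)F(\mathcal T)]=\frac{p(z)}{p(u)}\,\mathbb E[F(\text{spine tree from }u\text{ to }z)].$$

**Proof.** We induct on the length of the path, the case $z=u$ being trivial. Let $u'$ be the next label on the path. The subtrees of the root's children with label $u'$ form a Poisson number, of mean $p(u')/p(u)$, of independent probes. Write $n(z)$ as a sum over these subtrees.

For $n\sim\mathrm{Poisson}(t)$ we have $\mathbb E[n\,g(n)]=t\,\mathbb E[g(n+1)]$. So the sum may be replaced by the factor $p(u')/p(u)$ and one additional independent subtree rooted at $u'$, in which the nodes labeled $z$ are counted. Apply the induction hypothesis to that subtree. ∎

## Appendix C: Proofs for SMC

### C.1 Planting a Solution

To *plant* $z\in\mathcal A^h$, run SMC but set the first particle to $z_{1:l}$ at each level $l\le h$. All other particles are drawn as usual.

Let $D\in[0,1]$ be a blind statistic of the run that is invariant under reordering the particles. It may use independent randomness and $NH$ further queries. Let $F_h(z)$ be its expectation when $z$ is planted, let $F_0=\mathbb ED$, and put
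$$\Delta_h(z):=F_h(z)-F_{h-1}(z_{1:h-1}).$$

**Lemma C.1.** *Let $n_h(z)$ count the level-$h$ particles equal to $z$ in an ordinary run. Then*
$$N\,p_h(z)F_h(z)=\mathbb E[D\,U_{h-1}\,n_h(z)],\tag{3}$$
*and $p_h(\Delta_h^2)\le1/(4N)$.*

**Proof.** If $p_h(z)=0$, both sides of (3) vanish. Otherwise fix indices $i_1,\dots,i_h$. Consider the runs in which particle $i_l$ at level $l$ equals $z_{1:l}$ for every $l\leq h$, and has parent $i_{l-1}$ for $l\geq2$. These particles contribute the factor
$$\prod_{l\le h}\pi_{\rm ref}(z_l\mid z_{1:l-1})\prod_{l<h}\frac{w_l(z_{1:l})}{\sum_iw_l(x_l^i)}$$
to the probability of the run. Multiplying by $U_{h-1}$ turns this factor into $p_h(z)/N^{h-1}$. The remaining factors give the law of the planted run, up to reordering. Summing over the $N^h$ choices of indices proves (3).

By (2), and by (3) at level $h-1$,
$$\mathbb E[D\,U_{h-1}\hat p_h(z)]=p_h(z)F_{h-1}(z_{1:h-1}).$$
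For $h=1$ this identity is immediate. Combining it with (3) gives $p_h(f\Delta_h)=\mathbb E[D\,\xi_h(f)]$ for every $f$. Take $f=\Delta_h$ and apply Lemma B.1:
$$p_h(\Delta_h^2)=\mathbb E\big[(D-\tfrac12)\,\xi_h(\Delta_h)\big]\le\tfrac12\sqrt{p_h(\Delta_h^2)/N}.\qquad∎$$

**Lemma C.2.** *For every $t>0$ there are $4N^2H$-query tests $T_1,\dots,T_H$ such that $p_h(T_h)\le1/(4tN)$ and, for every $\mu$,*
$$\mu(F_H)-\mathbb ED\le Ht+\sum_h\mu_h(T_h).$$
*In particular, if $\widehat V$ $(C,\gamma,4N^2H)$-pseudo-covers $\mu$, then $\mu(F_H)-\mathbb ED\le H\sqrt{C/N}+\gamma$.*

**Proof.** On input $z$, average $D$ over $N$ runs with $z$ planted, and subtract its average over $N$ runs with $z_{1:h-1}$ planted. This takes at most $4N^2H$ queries. The result $\widehat\Delta$ has mean $\Delta_h(z)$ and variance at most $1/(2N)$. The test outputs $(|\widehat\Delta|-t)_+$.

Since $(|s|-t)_+\le s^2/(4t)$, Lemma C.1 gives $p_h(T_h)\le1/(4tN)$. We also have $\Delta_h\le t+T_h$ pointwise, and $F_H(x)-\mathbb ED=\sum_h\Delta_h(x_{1:h})$ for every $x$. This proves the displayed bound. For the last claim, apply (1) with $t=\frac12\sqrt{C/N}$. ∎

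### C.2 Proof of Theorem 3.1 and Corollary 3.2

For part (a), let $D$ indicate that some final particle is correct. Then $\mu(F_H)=1$, and Lemma C.2 gives the result.

For part (b), let $U'$ be the value of $U_H$ in an independent ordinary run, and take
$$D=\tfrac12+\tfrac12\,\mathrm{sgn}(U_H-U').$$
The normalizing constants cancel in this comparison, so $D$ can be computed from the scores. By symmetry, $\mathbb ED=\frac12$. Since $\pi^\star=w_Hp_H$, equation (3) gives $\pi^\star(F_H)=\mathbb E[DU_H]$. Using symmetry again and then Jensen's inequality,
$$\pi^\star(F_H)-\mathbb ED=\tfrac12\mathbb E\big[U_H\,\mathrm{sgn}(U_H-U')\big]=\tfrac14\mathbb E|U_H-U'|\ge\tfrac14\mathbb E|U_H-1|.$$
By Lemma B.1, $\pi^\star-\nu=\mathbb E[(U_H-1)\hat\nu_H]$, so $D_{\rm TV}(\nu,\pi^\star)\le\frac12\mathbb E|U_H-1|$. Lemma C.2 now gives (b).

Under either hypothesis of Corollary 3.2, the corresponding statistic has $\mu(F_H)-\mathbb ED\ge\alpha$. Apply the first part of Lemma C.2 with $t=\alpha/(2H)$. ∎

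### C.3 Proof of Proposition 3.3

For (a), take $D=\mathbf 1_{\mathcal E}$. Let $T_h'(z)$ be the probability that $U_{h-1}<1/R$ when $z$ is planted. Applying (3) to this event and summing over $z$ gives
$$p_h(T_h')=\mathbb E\big[U_{h-1}\mathbf 1\{U_{h-1}<1/R\}\big]\le1/R.$$
A run with a correct answer planted contains a correct answer. Hence $1-\mu(F_H)\le\sum_h\mu_h(T_h')\le CH/R+\gamma$, and Lemma C.2 completes the proof.

For (b), let $\mu$ be the law of the first correct final particle, conditioned on $\mathcal E$. Its prefixes were particles at the earlier levels. Hence $\mu_h(z)\le2R\,\mathbb E[U_{h-1}n_h(z)]=2RN\,p_h(z)$. ∎

## Appendix D: Proofs for Bounded Tests

### D.1 Proof of Theorem 3.5

Put $\tau=CH/\gamma$. For a probe, let $S$ count the non-root nodes and $Y$ the terminals. If the root is drawn from $p_h$, then $\mathbb ES\le H$ and $\mathbb EY=1$.

Given $x\in\mathcal A^H$, grow independent probes from its prefixes $x_{1:h}$, with counts $(S_h,Y_h)$. Define
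$$a(x):=\mathbb P\Big(H+\sum_hS_h\le q\ \text{ and }\ 1+\sum_hY_h\le\tau\Big),\qquad\sigma(x):=\pi^\star(x)\,a(x).$$

**The mass of $\sigma$.** The variable $\phi_h=\min\{1,S_h/q+Y_h/\tau\}$ is the output of a $q$-query test, since the probe can be abandoned once it exceeds $q$ nodes. If the event defining $a(x)$ fails, then $H/q+1/\tau+\sum_h\phi_h\ge1$. By (1),
$$1-|\sigma|\le(1+CH)\Big(\frac Hq+\frac1\tau\Big)+\gamma\le\frac{2CH^2}q+3\gamma.$$

**The divergences of $\sigma$.** For a probe from $z\in\mathcal A^h$, let
$$\rho_h(z):=\mathbb E\big[Y\,\mathbf 1\{S\le q,\ Y\le\tau\}\big].$$
Let $x$ extend $z$. On the event defining $a(x)$, the spine tree from $z$ to the terminal copy of $x$ has at most $q$ non-root nodes and at most $\tau$ terminals. Summing Lemma B.3 over these $x$ gives $\sigma_h(z)\le\rho_h(z)\,p_h(z)$.

The function $\rho_h/\tau$ is the expected output of a $q$-query test, and $p_h(\rho_h)\le1$. Therefore
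$$\chi_h(\sigma)\le\pi_h^\star(\rho_h)\le C+\tau\gamma_h.$$
Summing gives $\sum_h\chi_h(\sigma)\le2CH$. By Cauchy–Schwarz, $e(\sigma)\le H\sqrt{2C/N}$, and Lemma B.2 completes the proof. ∎

### D.2 Cheap Trajectories Are Covered

Fix an integer $L$ with $1\le L\le q$. For a probe from $z$, let $S^L$ count the non-root nodes in the first $L$ generations. Define the *prices*
$$c(z):=\mathbb E\min\{1,S^L/q\},\qquad\Lambda(x):=\sum_{h=1}^Hc(x_{1:h}).$$
The function $c$ is the expected output of a $q$-query test, and $p_h(c)\le L/q$. For $\Lambda_0\ge0$ and $W\ge1$, let
$$G:=\big\{x:\ \Lambda(x)\le\Lambda_0\ \text{ and }\ w_h(x_{1:h})\le W\text{ for all }h\big\}.$$

**Lemma D.1.** *For every PRM, the restriction $\sigma$ of $\hat\pi_H$ to $G$ satisfies $\sigma_h\le Mp_h$ for all $h$, where*
$$M=(4qW)^{2\Lambda_0+H/L+1}.$$

**Proof.** A *segment* of $x$ that starts at level $a$ ends at the first level $b\ge a$ such that
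$$\sum_{h=a}^bc(x_{1:h})>\tfrac12,\qquad\text{or}\qquad b=a+L-1,\qquad\text{or}\qquad b=H.$$
The next segment starts at level $b+1$. From any starting level, a sequence in $G$ has at most $2\Lambda_0+H/L+1$ segments.

**One segment.** Fix $u\in\mathcal A^a$ with $p(u)>0$. Let $\Gamma(u)$ be the set of prefixes at which a segment starting at $u$ can end. The stopping rule depends only on the prefix read so far, so every complete extension of $u$ has exactly one prefix in $\Gamma(u)$. We claim that
$$\sum_{z\in\Gamma(u)}p(z)\le4q\,p(u).\tag{4}$$

Given a tree rooted at $u$, prune it by deleting the proper descendants of all nodes with labels in $\Gamma(u)$. Let $F$ indicate that the pruned tree has at most $2q$ nodes.

Take $z\in\Gamma(u)$ at level $b$, and prune the spine tree from $u$ to $z$. Its path has at most $L\le q$ nodes. The probe from $z$ is deleted, and each other probe keeps at most $L$ generations. The probes from levels $a,\dots,b-1$ contribute $q$ or more further nodes with probability at most
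$$\sum_{h=a}^{b-1}c(z_{1:h})\le\tfrac12.$$
Thus $F=1$ with probability at least $\frac12$ for this spine tree. By Lemma B.3,
$$\frac12\sum_{z\in\Gamma(u)}\frac{p(z)}{p(u)}\le\mathbb E\Big[F(\mathcal T)\sum_{z\in\Gamma(u)}n(z)\Big]\le2q.$$
The last step holds because all counted nodes belong to the pruned tree. This proves (4).

**Many segments.** Let $g_j(u)$ be the $\hat\pi_H$-mass of the sequences in $G$ that extend $u$ and have at most $j$ segments starting from the level of $u$. We show that $g_j(u)\le(4qW)^jp(u)$ by induction, starting from $g_0=0$. If $p(u)=0$, both sides vanish.

Only those $z\in\Gamma(u)$ that are prefixes of sequences in $G$ contribute. Such a $z$, at level $b$, satisfies $\hat\pi_b(z)\le Wp(z)$. If $b=H$, it contributes at most $Wp(z)$. If $b<H$, the one-step extensions of $z$ have total $p$-mass $\hat\pi_b(z)$, so $z$ contributes at most $(4qW)^{j-1}Wp(z)$. Summing over $z$ and using (4) completes the induction. ∎

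### D.3 Proof of Theorem 3.6

Set $\varepsilon=1$ in part (b), so that $k=H\sqrt{C/(\varepsilon q)}$ in both parts. We may assume $q\le\lceil CH^2/\varepsilon\rceil$, since decreasing $q$ to this value leaves $k\le1$.

Take $L=\lceil H/k\rceil=\lceil\sqrt{\varepsilon q/C}\rceil\le q$, so that $H/L\le k$. If $k>H$, then $\Lambda\le k$ everywhere. Otherwise $L\le2H/k$, and (1) gives
$$\mu(\Lambda)\le CHL/q+\gamma\le2\varepsilon k+\gamma.\tag{5}$$
The test $\mathbf 1\{w_h>W\}$ needs no queries, and $p_h(w_h)=1$. Hence
$$\mu\big(\max_hw_h>W\big)\le CH/W+\gamma.\tag{6}$$

**Part (a).** Take $\Lambda_0=8k+1$ and $W=4CH/\varepsilon$. Then $\pi^\star(\Lambda>\Lambda_0)\le\varepsilon/4$, by Markov's inequality when $k\le H$ and trivially otherwise. Together with (6), this gives $\pi^\star(G)\ge1-3\varepsilon/4$.

Lemma D.1 provides the measure $\sigma$, with $M\le(4qW)^{17k+3}=(CH/\varepsilon)^{O(1+k)}$. For the stated $N$ we have $e(\sigma)\le H\sqrt{M/N}\le\varepsilon/4$. Lemma B.2 completes the proof.

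**Part (b).** Replace the level-$H$ scores by $\widehat V(x):=\widehat V(x_{1:H-1})$, which makes $\hat\pi_H=p_H$. This changes neither $p_1,\dots,p_H$ nor the law of the final particles, and tests can compute the new scores. Take $W=8CH$ and $\kappa=8(2k+1)$. In either case for $k$, we have $\mu(\Lambda)\le\kappa/8$.

Since $\mu$ may be singular with respect to $p_H$, we must transfer the bound on $\Lambda$ from $\mu$ to $p_H$. We do so with one more $q$-query test $T$, at level $H$. On input $x$, the test selects each level independently with probability $1/\kappa$, and grows $L$ generations of a probe from each selected prefix. It accepts if all of the following hold:

- the probes have fewer than $q$ non-root nodes in total;
- $w_h(x_{1:h})\le W$ for all $h$;
- $x$ is correct.

Let $\phi_h=\min\{1,S^L/q\}$ for the probe at level $h$ if that level is selected, and let $\phi_h=0$ otherwise. Given $x$, these variables are independent, and their means sum to $\Lambda(x)/\kappa$. The first condition is equivalent to $\sum_h\phi_h<1$. By Markov's inequality and (6),
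$$\mu(T)\ge1-\tfrac18-\big(\tfrac18+\gamma\big)\ge\tfrac58.$$
Hence (1) gives $p_H(T)\ge1/(2C)$.

On the other hand, $e^{-s}\le1-s/2$ on $[0,1]$, so
$$T(x)\le e\,\mathbb E\,e^{-\sum_h\phi_h}\le e^{1-\Lambda(x)/(2\kappa)}.$$
With $\Lambda_0=2\kappa\log(4eC)$, this is at most $1/(4C)$ whenever $\Lambda(x)>\Lambda_0$. The correct sequences in $G$ therefore have $p_H$-mass at least $1/(4C)$.

Let $\sigma$ be the restriction of $p_H$ to these sequences. Lemma D.1 gives $\chi_h(\sigma)\le M|\sigma|$ with $M=(CH)^{O((1+k)\log(2C))}$. By Lemma B.2, SMC fails with probability at most $H\sqrt{4CM/N}$, which is at most $\delta$ for the stated $N$. ∎

## Appendix E: Proof of Theorem 3.7

### E.1 Intuition and Formal Construction

A correct answer must begin with $J$ hidden coins that all land heads. The coins are checked one at a time, and consecutive checks are separated by *walls*. The PRM is accurate enough inside a wall, but crossing an entire wall takes more than $q$ queries. A test therefore sees the effect of at most one unchecked coin, which is a factor of $2$, although the true error is a factor of $2^J$.

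Fix an integer $A$ with $4\le A\le q$, and put
$$m=\Big\lceil32\log\frac{8AH\sqrt q}{\gamma}\Big\rceil,\qquad\ell=\Big\lceil\sqrt{\frac{128\,q}{Am}}\Big\rceil,\qquad J=\Big\lfloor\frac{H-1}{4m\ell}\Big\rfloor.$$
A trajectory starts alive, and once dead it stays dead. Its first $J$ steps toss fair coins $b_J,b_{J-1},\dots,b_1$, in this order. Walls $1,\dots,J$ follow. Each wall consists of $m$ gates and then one checkpoint step.

- A **gate** begins with a step that draws its type, which is *strong* with probability $1/4$ and *weak* otherwise. The trajectory then survives each of $\ell$ further steps independently. The survival probability is $(1+2/\ell)/A$ in a strong gate and $1/A$ in a weak one.
- The trajectory survives the **checkpoint** of wall $j$ if and only if $b_j$ is heads and at least half of that wall's gates were strong.

This uses at most $4Jm\ell\le H-1$ steps, and we pad with steps that do nothing. The PRM and the reward both equal the indicator of being alive. Coins and types are part of the actions, so they are not visible.

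Since $q\ge A$, we have $m\ell\le13m\sqrt{q/A}$ and $m=O(\log(Hq/\gamma))$. Hence
$$J+1=\Omega\left(\frac{H\sqrt{A/q}}{\log(Hq/\gamma)}\right).\tag{7}$$

### E.2 The PRM Passes Every Test

Call a wall on a branch *fresh* if the test's own queries drew the type of its first gate, and hence everything after it. The test *crosses* if it creates a live prefix at the end of the last gate of a fresh wall, and at least half of that wall's gates are strong.

**Lemma E.1.** *On any input, a $q$-query test crosses with probability at most $\sqrt q\,e^{-m/32}\le\gamma/(8AH)$.*

**Proof.** Let $\mathbb P_1$ be the experiment in which the checkpoint of a fresh wall always kills. It agrees with the true experiment until the first crossing, so it has the same crossing probability. Let $\mathbb P_0$ be the experiment in which, in addition, all gates of fresh walls have survival probability $1/A$.

Under $\mathbb P_0$, the types in fresh walls influence nothing that the test sees. Conditioned on its view, they remain independent and are strong with probability $1/4$. Hoeffding's inequality and a union bound over the created prefixes give $\mathbb P_0(\text{cross})\le qe^{-m/8}$.

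Now compare the two laws of the full transcript, including the hidden outcomes. Conditioned on the past, the $\chi^2$-divergence for one query is at most
$$\frac{(2/\ell)^2}{A-1}\le\frac8{A\ell^2}.$$
Hence $\mathbb E_0[(d\mathbb P_1/d\mathbb P_0)^2]\le e^{8q/(A\ell^2)}\le e^{m/16}$. By Cauchy–Schwarz, $\mathbb P_1(\text{cross})\le\sqrt{qe^{-m/8}e^{m/16}}$. ∎

**Lemma E.2.** *The PRM $(16A,\gamma,q)$-pseudo-covers $\pi^\star$.*

**Proof.** The distribution $p_h$ is the base law conditioned on being alive at level $h-1$. In the padding it equals $\pi_h^\star$. For other $h$, let $p_h'$ be $p_h$ conditioned on all coins tossed so far being heads. We first show that
$$\pi_h^\star\le8A\,p_h'.\tag{8}$$

For $h\le J$ we have $\pi_h^\star=p_h'$. Suppose that step $h$ belongs to wall $j$, and work under the base law conditioned on all coins being heads. Let $\mathcal S$ be the event of being alive after the last gate of wall $j$.

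Given $\mathcal S$, the gates of this wall are independent. Each is strong with probability at least $1/2$, because $(1+2/\ell)^\ell\ge3$. The checkpoint is therefore passed with probability at least $1/2$ given $\mathcal S$. Later walls contribute the same factor to every prefix, so
$$\frac{\pi_h^\star(z)}{p_h'(z)}\le\frac{2\,\mathbb P(\mathcal S\mid z)}{\mathbb P(\mathcal S\mid\text{alive at }h-1)}.$$

Every outcome of a step that is compatible with $\mathcal S$ has probability at least $1/A$. Hence $\mathbb P(\mathcal S\mid z)\le A\,\mathbb P(\mathcal S\mid z_{1:h-1})$. For a live prefix, the latter probability depends only on the type of the gate in progress, if there is one, and it is larger for a strong gate. A live prefix is in a strong gate with probability at least $1/4$. Hence $\mathbb P(\mathcal S\mid z_{1:h-1})\le4\,\mathbb P(\mathcal S\mid\text{alive at }h-1)$, which proves (8).

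Next let $p_h''$ be $p_h$ conditioned on $b_j$ being heads. For $h\le J$, put $j=0$ and $p_h''=p_h$. Under $p_h$, the coins $b_1,\dots,b_{j-1}$ are heads, and the other coins are fair and independent of the gates. So $p_h''\le2p_h$. Moreover, $p_h'$ and $p_h''$ can be coupled to differ only in coins $b_i$ with $i>j$.

These coins matter only at the checkpoints of walls after wall $j$, and all such walls are fresh. The two coupled executions of a test $T$ therefore agree unless it crosses. By (8) and Lemma E.1,
$$\pi_h^\star(T)\le8A\Big(p_h''(T)+\frac\gamma{8AH}\Big)\le16A\,p_h(T)+\frac\gamma H.\qquad∎$$

### E.3 Every Algorithm Is Slow

**Lemma E.3.** *An algorithm making $Q$ queries finds a correct answer with probability at most $Q2^{-J}$.*

**Proof.** The claim is trivial for $J=0$. Otherwise, say that a toss of $b_j$ is *examined* when a query executes checkpoint $j$ at a live descendant of that toss. Let $E_j$ count the examined tosses of $b_j$, and let $E_j^+$ count those that are heads.

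A toss influences nothing before it is first examined, so $\mathbb EE_j^+=\frac12\mathbb EE_j$. If a toss of $b_{j+1}$ is examined, then the branch has passed checkpoint $j$. The next step on that branch is then an examined toss of $b_j$ that landed heads. Distinct tosses have distinct children, so $E_{j+1}\le E_j^+$.

Since $E_1\le Q$, we obtain $\mathbb EE_J^+\le Q2^{-J}$. Success requires $E_J^+\ge1$. ∎

**Proof of Theorem 3.7.** Put $A=\lfloor C/(64\varepsilon)\rfloor$, so that $4\le A\le q$. By (7), we have $2^J\ge e^\theta/2$ for a suitable constant $c$. When $\varepsilon=1/4$ we have $16A\le C$, so the second claim follows from Lemmas E.2 and E.3.

For the first claim, replace one padding step by an initial step that chooses between two tracks with equal probability. The *hard* track is the instance above, and the *easy* track is a single path. Multiply the scores on each track by level-dependent constants, chosen so that $\hat\pi_h$ gives each track mass $1/2$ for $1\le h<H$, and $\pi^\star$ gives the hard track mass $2\varepsilon$.

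The rescaling reveals nothing about coins or types, so the preceding lemmas apply to the hard track. For every $q$-query test $T$,
$$\pi_h^\star(T)\le2\varepsilon\Big(16A\,p_h(T\mid\text{hard})+\frac\gamma H\Big)+p_h(T\mid\text{easy})\le C\,p_h(T)+\frac\gamma H.$$
A sampler with error at most $\varepsilon$ must output a correct answer on the hard track with probability at least $\varepsilon$. Lemma E.3 then gives $Q\ge\varepsilon2^J\ge\varepsilon e^\theta/2$. ∎

### E.4 Procedures That Read and Choose Actions

Let $B$ be a large multiple of $4A\ell$, so that every transition probability above is a multiple of $1/B$. Take $\mathcal A=[B]$ and let $\pi_{\rm ref}$ be uniform. Independently at each prefix, assign the outcomes of the next step to the $B$ actions uniformly at random, in their exact proportions. Every such naming has the same behavior for blind procedures.

Fix a test or an algorithm before the naming is drawn, and allow it to read actions and to choose the action in each of its $Q$ queries. Under both $\pi_h^\star$ and $p_h$, the actions of the input are uniform and independent of its hidden outcomes.

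Repeating a known prefix–action pair reveals nothing new. A new pair draws an outcome without replacement from $B$ items, of which at most $Q$ have been removed. This draw is within total variation distance $Q/B$ of a blind query. The whole procedure can therefore be simulated by a blind one with error at most $Q^2/B$.

Averaged over the naming, inequality (1) and the bounds on success probabilities thus hold for these procedures as well, with additive errors that vanish as $B\to\infty$.
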